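# Equispaced Graph Downsampling Needs $n^{4/3}$ Edges in the Worst Case, for Every Fixed Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacciu, Conte, and Landolfi downsample a graph by selecting a maximal $k$-independent set ($k$-MIS) and contracting every node into a selected node at most $k$ hops away. If the centers need not be far apart, clusters of radius $k$ reduce every $n$-node graph to at most $n^{1+1/(k+1)}$ edges. One might hope that a good node ranking lets $k$-MIS coarsening do about as well.

We prove that it cannot. For every fixed $k$, there are graphs in which every $k$-MIS, with every assignment within distance $k$, leaves $\Omega(n^{4/3})$ edges. If the selected nodes must carry a $1-\varepsilon$ fraction of the optimal weight, with $k/n\le\varepsilon\le1$, the worst-case number of edges is $\Theta(n^{4/3}\varepsilon^{-2/3})$ for every fixed $k\ge2$. For growing $k$ we determine it up to a factor $k^{o(1)}\operatorname{polylog}n$. In particular, the spacing needed to guarantee $O(n)$ edges is $n^{1/4\pm o(1)}$, whereas radius $\log n$ suffices for unconstrained clusters.

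## 1 Introduction

A coarsened graph is useful when it is cheaper to process than the original. For message passing, shortest paths, and most other tasks, the cost depends on the number of edges. On an image this needs no separate attention, since a downsampled grid is again a grid. On a general graph, a few sampled nodes may inherit a great many edges.

Bacciu, Conte, and Landolfi (2022) proposed a graph counterpart of strided pooling. Given a spacing $k$ and a ranking of the nodes, their method greedily selects *centroids* that are pairwise more than $k$ hops apart, and contracts each node into a centroid within $k$ hops. They bound the distortion of distances, and they give rankings that guarantee a large total weight of the centroids. The amount of compression is meant to be controlled by $k$, but the number of remaining edges is not analyzed.

This number depends heavily on the ranking. Take a clique on $t=n/(k+1)$ nodes, attach a path of length $k$ to each node, and give the tips of the paths very large weights. Both ranking rules of Bacciu et al. select all the tips, and the reduced graph is a clique on $t$ nodes. If one clique node is ranked first instead, one tip is lost and the reduced graph is a star. So how sparse can the result be made, and at what cost in weight?

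A lower bound has to defeat every ranking. This is difficult because a construction for large $k$ needs long connecting paths, and their inner nodes can be selected too. Such nodes tend to absorb the dense parts of the graph whole. Our main tool is a way to neutralize all of them at once.

Our contributions are the following:

- We build graphs containing $k^{o(1)}$ copies of a prescribed pattern such that, for any $k$-independent set, some copy is within distance $k$ only of centroids inside that copy (Section 3).
- We deduce a worst-case lower bound of $(n/k)^{4/3}\varepsilon^{-2/3}/k^{o(1)}$ edges for coarsenings that keep a $1-\varepsilon$ fraction of the optimal weight, when $n\ge k^{1+o(1)}$ and $k/n\le\varepsilon\le1$. The case $\varepsilon=1$ covers all coarsenings (Theorem 1).
- We show that, for $k\ge2$, the method of Bacciu et al. with a suitable ranking meets this bound up to a constant for fixed $k$, and up to $k^{o(1)}\operatorname{polylog}n$ in general. For $k=1$ there is an additional term $\Theta(n^{3/2})$ (Theorem 2 and Proposition 1).
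- We show that, if nodes may be assigned $s$ hops farther, the worst case becomes $n^{1+\Theta(1/s)}$ for all fixed $s\ge1$ and $k>2s$ (Theorem 3).

## 2 Notation and Definitions

Graphs are finite, simple, and undirected. They are connected unless we say otherwise. We write $\operatorname{d}(u,v)$ for the hop distance, $N(v)$ for the neighbors of $v$, and $N_k[v]$ for the nodes within distance $k$ of $v$. Throughout, $k\ge1$ is an integer, $\kappa=\lfloor k/2\rfloor$, and logarithms are in base 2.

A set is *$k$-independent* if its nodes are pairwise at distance more than $k$. Given positive node weights $\mathbf x$, we write $\mathbf x(S)$ for the weight of a set $S$ and $\alpha(G^k)$ for the largest weight of a $k$-independent set.

A *$k$-coarsening* of $G=(V,E)$ consists of a $k$-independent set $S$ of centroids and a map $\rho:V\to S$ with $\operatorname{d}(v,\rho(v))\le k$ for all $v$. Such a set $S$ is necessarily a $k$-MIS. In a coarsening *with slack $s$*, we only require $\operatorname{d}(v,\rho(v))\le k+s$. The *reduced graph* $H$ has node set $S$, and an edge $\rho(u)\rho(v)$ whenever $uv\in E$ and $\rho(u)\ne\rho(v)$. None of these edges can be dropped without losing the guarantee $\operatorname{d}_H(\rho(u),\rho(v))\le\operatorname{d}_G(u,v)$ of Bacciu et al. (2022, Proposition 1).

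A ranking of the nodes defines a *ranked* $k$-coarsening. Scan the nodes in order, select each one that is more than $k$ hops from those already selected, and let $\rho(v)$ be the first-ranked centroid in $N_k[v]$. This is the output that Algorithms 1 and 2 of Bacciu et al. are designed to compute. Our lower bounds hold for all coarsenings, including those that assign each node to a nearest centroid.

## 3 Forcing the Centroids of a $k$-MIS

A *pattern* is a possibly disconnected graph $B$ with a partition of its nodes into *classes*. Its connected components are called *blocks*. The nodes of any copy of $B$ are called *terminals*. This section describes the construction behind the following lemma. All proofs are in the Supplementary Material.

**Lemma 1 (Forcing).** *There is a function $\beta(k)=2^{O((\log k)^{2/3}\log\log k)}$ with the following property. For every $k$ and every pattern $B$, there is a graph $G$ with at most $\beta(k)\,k\,|V(B)|$ nodes and at most $\beta(k)$ designated disjoint copies of $B$, such that:*

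*(a) Terminals in the same copy and class are within distance $k$. Conversely, terminals within distance $k$ lie in the same copy and share a class or a block.*

*(b) For every $k$-independent set $S$, some copy of $B$ contains every node of $S$ that is within distance $k$ of that copy.*

**Ties.** To *tie* a set of nodes at distance $D\ge1$, attach to each of them a new path of length $\lfloor D/2\rfloor$, called its *leg*. Identify the far ends of the legs if $D$ is even, and make them a clique if $D$ is odd.

For $s\ge0$, the *plain graph* $F_s(B)$ is obtained from $B$ by tying every class at distance $k$, and joining every far end to a new root $z$ by a new path of length $s+1$. Its terminals are at distance $\kappa+s+1$ from $z$.

**Clearing the ball around a root.** In $F_0(B)$, all nonterminals are within distance $\kappa$ of the root. The next lemma disposes of such nodes.

**Lemma 2 (Doubling).** *Let $s\ge0$ and $1\le b\le k$ be integers. Let $F$ be a graph with a root and a set of terminals, all at distance at least $\kappa+s+b$ from the root. There is a graph $G$ with at most $(2k/b)(|V(F)|+k)$ nodes, containing at most $2k/b$ copies of $F$, each attached to the rest of $G$ only through its root, with the following property. For every $k$-independent set $S$ there is a copy such that every node of $S$ within distance $k+s$ of its terminals lies in that copy, more than $\kappa$ hops from its root.*

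Applied to $F_0(B)$ with $b=1$, this gives Lemma 1 with $\beta(k)=O(k)$, which is enough for fixed $k$. To obtain $k^{o(1)}$ we take $b$ close to $k$. The nodes near the terminals then need a second device.

**Lemma 3 (Splitter).** *Let $r,T\ge1$ be integers and $L=2^r$. There is a graph $\Sigma$ with at most $((T+1)L+1)^{r+1}$ nodes, an input node, and $T+1$ output nodes numbered $0,\dots,T$, each at distance $L$ from the input. Every node is within distance $L$ of all outputs, and at distance less than $L$ from at most $r+1$ of them.*

**Towers.** Set
$$r=\lceil(\log k)^{1/3}\rceil,\qquad L=2^r,\qquad T=2r+4,\qquad \ell_i=1+L+\dots+L^{i-1}.$$
Let $g$ be the largest integer with $3\ell_{g+1}<k$, and put $\ell=\ell_{g+1}$. For large $k$ we have $1\le g\le(\log k)/r$ and $k\le6L\ell$.

A *stage-$i$ splitter* is a copy of $\Sigma$ with every edge replaced by a path of length $L^{i-1}$. A *tower* starts with one edge from its base to the input of a stage-1 splitter. For $i<g$, every output of every stage-$i$ splitter is the input of a new stage-$(i+1)$ splitter. The outputs at stage $g$ are the *leaves*. A leaf is named by the word $j\in\{0,\dots,T\}^g$ of outputs leading to it. Stage-$i$ inputs are at distance $\ell_i$ from the base, and leaves are at distance $\ell$.

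The *tower graph* $F^*(B)$ is built as follows.

1. Take a copy $B_c$ of $B$ for every $c\in\{1,\dots,T\}^g$. Make each terminal the base of its own tower.
2. For each copy and class, tie the leaves $0\cdots0$ above its terminals at distance $k-2\ell$. These ties have *type 0*.
3. Consider any other leaf $j$ above $B_c$, and let $j_i$ be its last nonzero letter. Give it the label $(i,\{c_i,j_i\},c_{>i})$, where $c_{>i}=(c_{i+1},\dots,c_g)$. Tie the leaves with this label at distance $k-2\ell+\ell_i+1$. This tie has *type $i$*.
4. All legs are shorter than $\kappa$. Join every far end to a new root $z$ by a new path, of the length that puts the corresponding leaves at distance $\kappa$ from $z$.

For large $k$, the graph of Lemma 1 is obtained by applying Lemma 2 to $F^*(B)$ with $s=0$ and $b=\ell$.

## 4 Theoretical Analysis and Results

**Edges of the reduced graph.** We apply Lemma 1 to a pattern whose classes are points and whose blocks are lines of a finite plane. At least half of the lines contain no centroid, and each of these is split among the centroids of its points.

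**Theorem 1.** *There is a function $\gamma(k)=2^{O((\log k)^{2/3}\log\log k)}=k^{o(1)}$ such that the following holds for all $k\ge1$, $n\ge\gamma(k)\,k$, and $k/n\le\varepsilon\le1$. Some graph $G$ with at most $n$ nodes has positive node weights for which every $k$-coarsening with $\mathbf x(S)\ge(1-\varepsilon)\,\alpha(G^k)$ satisfies*
$$|E(H)|\ \ge\ \frac1{\gamma(k)}\Big(\frac nk\Big)^{4/3}\varepsilon^{-2/3}.$$

For $\varepsilon=1$ the condition on the weight is empty. When $k=1$ there is a further obstruction.

**Proposition 1.** *For all large $n$, there is a graph with at most $n$ nodes in which every $1$-coarsening has $|E(H)|=\Omega(n^{3/2})$.*

**Matching rankings.** A change of ranking is enough to meet these bounds.

**Theorem 2.** *Let $n\ge2$ and $k/n\le\varepsilon\le1$. Let $G$ have at most $n$ nodes and positive node weights, and let $I$ be a nonempty $k$-independent set. Each of the following bounds, with an absolute constant, is achieved by some ranked $k$-coarsening with $\mathbf x(S)\ge(1-\varepsilon)\,\mathbf x(I)$:*

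*(a) $|E(H)|=O(n^{4/3}\varepsilon^{-2/3})$, if $k\ge2$;*

*(b) $|E(H)|=O(n^{3/2}+n^{4/3}\varepsilon^{-2/3})$, if $k=1$;*

*(c) $|E(H)|=O((n/k)^{4/3}\varepsilon^{-2/3}\log^{10/3}n)$, if $k\ge2$.*

The set $I$ may be the output of either rule of Bacciu et al., in which case their weight guarantees survive up to the factor $1-\varepsilon$. It may also be an optimal set.

Let $e_k(n,\varepsilon)$ be the least number such that every weighted graph with at most $n$ nodes has a $k$-coarsening with $\mathbf x(S)\ge(1-\varepsilon)\alpha(G^k)$ and at most that many edges. The three results above give the following.

**Corollary 1.** *For fixed $k$, large $n$, and $k/n\le\varepsilon\le1$,*
$$e_k(n,\varepsilon)=\begin{cases}\Theta(n^{3/2}+n^{4/3}\varepsilon^{-2/3})&\text{if }k=1,\\ \Theta(n^{4/3}\varepsilon^{-2/3})&\text{if }k\ge2.\end{cases}$$
*For fixed $\delta>0$ and large $n$, we have $e_k(n,1)\ge n^{1+\delta}$ whenever $k\le n^{1/4-\delta}$. For $n^{1/4}\log^{5/2}n\le k\le n$, we have $e_k(n,1)=O(n)$.*

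**Allowing slack.** Theorem 1 uses the fact that the spacing and the assignment radius are equal. Enlarging the radius does help, but for large $k$ the gain is governed by the number of extra hops.

**Theorem 3.**

*(a) For all $k\ge1$ and $s\ge0$, every $k$-MIS of an $n$-node graph is the centroid set of a $k$-coarsening with slack $s$ and $|E(H)|\le n^{1+1/(s+1)}$.*

*(b) For all fixed $s\ge1$ and $k>2s$, there are arbitrarily large $n$-node graphs in which every $k$-coarsening with slack $s$ has $|E(H)|=\Omega(n^{1+1/(48s+6)})$.*

Part (a) is a direct use of classical ball growing. Part (b) shows that no constant slack lets the exponent approach 1 as $k$ grows.

## 5 Related Works

**Maximal $k$-Independent Sets.** Aggregation around a randomly chosen $k$-MIS was used by Bell, Dalton, and Olson (2012). Bacciu et al. (2022) added rankings and proved distortion and weight bounds. Under growth assumptions on the graph, Ugander et al. (2013) bound the number of clusters that meet a neighborhood in a net-based clustering. Chang, Dani, and Hayes (2024) use a $k$-MIS to obtain constant distortion in graphs of uniformly bounded independence, and shift the cluster boundaries so that few edges are cut. We know of no earlier bound showing that equispacing forces an edge exponent bounded away from 1 for all $k$.

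**Graph Contraction and Sparsification.** The bound $n^{1+1/(k+1)}$ for unconstrained clusters of radius $k$ comes from ball growing (Awerbuch 1985; Peleg and Schäffer 1989). The closest work to ours is that of Bernstein et al. (2018), who use it for distance-preserving contractions. They also give a lower bound of $n^{1+\Omega(1/k)}$ edges at distortion $O(k)$, based on graphs of high girth. That exponent tends to 1 as $k$ grows.

The exponent $4/3$ also occurs for additive emulators (Dor, Halperin, and Zwick 2000), and Theorem 2(a) balances the same two terms. The lower bound of Abboud and Bodwin (2017) for additive error does not imply Theorem 1, since a $k$-coarsening may distort distances by a factor $2k+1$.

**Proof Techniques.** Joining two copies of an instance so that an independent set can spoil only one of them is a known device in lower bounds for ordinary MIS; see Assadi, Kol, and Zhang (2022). Lemma 2 iterates this device over distance scales, and the towers reduce its cost. Theorem 2 uses the degree reduction caused by a random prefix of the greedy order (Blelloch, Fineman, and Shun 2012), and the least-element lists of Cohen (1997).

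## 6 Conclusions

For every fixed $k$, we determined up to constants the worst-case trade-off between the weight of the centroids and the number of edges in a $k$-MIS coarsening. Raising $k$ from 1 to 2 lowers the edge exponent from $3/2$ to $4/3$, and no larger fixed $k$ lowers it further. This limit applies to every ranking rule, learned or not. It can be avoided by relaxing the assignment: slack $\lceil\log n\rceil$ gives at most $2n$ edges with the same centroids.

These are worst-case statements, and they do not predict the behavior on typical datasets. It remains open to remove the $k^{o(1)}\operatorname{polylog}n$ gap for growing $k$, and to find the exact exponent for each positive slack.

---

# Supplementary Material

## A Deferred Proofs

### A.1 Forcing the centroids

**Proof of Lemma 2.** To *link* two rooted graphs, identify their roots if $k$ is even, and join the roots by an edge if $k$ is odd. The *depth* of a node in a rooted graph is its distance from the root.

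Let $G_0=F$. To form $G_{i+1}$, link two copies of $G_i$ and add a path of $2^ib$ new nodes. The first node of this path is adjacent to both old roots, and the last is the new root. All depths increase by $2^ib$. By induction, the terminals of $G_i$ have depth at least $\kappa+s+2^ib$.

Let $t\ge0$ be least with $2^tb>\kappa$, so that $2^tb\le k$. Let $G$ consist of two linked copies of $G_t$. It has $2^{t+1}\le2k/b$ copies of $F$ and $t2^tb\le2^tk$ other nodes, which gives the size bound.

Given $S$, discard its nodes that are more than $k+s$ hops from every terminal. Call a copy $X$ of $G_i$ *clean* if

1. no node of $S\cap X$ has depth at most $\kappa$ in $X$, and
2. no node of $S\setminus X$ is within distance $k+s$ of a terminal of $X$.

We need a clean copy of $G_0$. Two nodes of depth at most $\kappa$ in linked copies are within distance $2\kappa+(k\bmod2)=k$. Hence one of any two linked copies satisfies condition 1, unless they have a common root that lies in $S$.

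The terminals of $G_t$ have depth at least $2\kappa+1+s\ge k+s$, so both halves of $G$ satisfy condition 2. For even $k$ this inequality is strict, so the common root is not in $S$. Thus one half is clean.

Now let $X$ be a clean copy of $G_{i+1}$ with $i<t$, and let $X'$ and $X''$ be its two copies of $G_i$. Their roots and the added path have depth at most $2^ib\le\kappa$ in $X$, so they avoid $S$. Therefore one copy, say $X'$, satisfies condition 1. A node of $S\cap X''$ has depth at least $\kappa+1-2^ib$ in $X''$. Its distance from any terminal of $X'$ is at least
$$(\kappa+1-2^ib)+(k\bmod2)+(\kappa+s+2^ib)=k+s+1.$$
Together with condition 2 for $X$, this shows that $X'$ is clean. Repeating the step reaches a clean copy of $G_0$. ∎

**Proof of Lemma 3.** Let $a_1=1$ and $a_p=2^{p-2}$ for $p\ge2$. For a nonnegative integer vector $\mathbf y=(y_0,\dots,y_T)$, define its *cost* as the minimum of $\sum_pa_py_{j_p}$ over all orderings $j_1,\dots,j_\sigma$ of its support.

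The nodes of $\Sigma$ are the vectors of cost at most $L$. Two nodes are adjacent if their difference has maximum norm 1. The input is $\mathbf 0$, and output $j$ is $L\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. A support of size $\sigma\ge1$ costs at least $a_1+\dots+a_\sigma=2^{\sigma-1}$. So every support has at most $r+1$ elements, which gives the bound on the number of nodes.

All remaining claims follow from the identity
$$\operatorname{d}(\mathbf y,L\mathbf e_j)=L-y_j.$$
The inequality $\ge$ is clear. If $y_j=L$, then $\mathbf y=L\mathbf e_j$, since the cost is at least the sum of the coordinates. Otherwise, form $\mathbf y'$ by raising coordinate $j$ by one and lowering every other positive coordinate by one. By induction on $L-y_j$, it suffices to show that $\mathbf y'$ is a node.

If no other coordinate of $\mathbf y$ is positive, then $\mathbf y'$ has cost $y_j+1\le L$. Otherwise, take an optimal ordering for $\mathbf y$ and append $j$ if it is missing. This list has at least two entries, so each of its coefficients is at most the sum of the others. The weighted sum therefore does not increase from $\mathbf y$ to $\mathbf y'$. Removing the entries that have become zero does not increase it either, because $a_p$ is nondecreasing. ∎

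**Proof of Lemma 1.** *Bounded $k$.* Apply Lemma 2 to $F_0(B)$ with $s=0$ and $b=1$. This gives at most $2k$ copies and $O(k^2|V(B)|)$ nodes. Only terminals are more than $\kappa$ hops from the root of $F_0(B)$, so (b) holds. A path between terminals through a root has length at least $2\kappa+2>k$, and crossing a tie takes $k$ steps. So a path of length at most $k$ between terminals stays in one block or in one tie, which gives (a).

*Large $k$.* In $F^*(B)$, the terminals are at distance $\kappa+\ell$ from $z$, and all nodes outside the towers are within distance $\kappa$ of $z$. Apply Lemma 2 with $s=0$ and $b=\ell$, obtaining at most $12L$ copies of $F^*(B)$.

Each copy has $T^g|V(B)|$ towers. A tower has $(T+1)^g$ leaves and at most as many splitters. Each splitter has at most $2^{O(r^2)}k$ nodes, and each leaf accounts for at most $\kappa$ nodes outside the towers. We may therefore take
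$$\beta(k)=(T+1)^{2g}\,2^{O(r^2)}=2^{O((\log k)^{2/3}\log\log k)}.$$

Distances within a copy of $F^*(B)$ are unchanged in $G$, and terminals of different copies are more than $k$ hops apart. So we work inside one copy. A *crossing* is a path between two distinct leaves that uses only edges added in steps 2–4. A crossing through $z$ has length at least $2\kappa$. Any other crossing stays in one tie and has length at least $k-2\ell$.

Consider a path of length at most $k$ from a tower node to a terminal. After its last crossing it needs at least $\ell$ more steps. Since $2\kappa+\ell>k$ and $2(k-2\ell)+\ell>k$, *the path avoids $z$ and has at most one crossing*.

Suppose that this path starts at a terminal. If it has no crossing, its ends share a block. If it has one, it spends at least $2\ell$ steps in towers. The crossing must then have type 0 and join leaves above the two ends, which therefore share a copy and a class. Conversely, terminals that share a copy and a class are joined by such a path of length $k$. This proves (a).

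For (b), assign each splitter node to one splitter containing it, and give it the stage of that splitter.

*Claim 1. Two stage-$i$ nodes above $B_c$ and $B_{c'}$ with $c_{>i}=c'_{>i}$ are within distance $k$.*

Let $\eta=\lfloor L^{i-1}/2\rfloor$, and note that $2\eta\le\ell_i-1$. The first node reaches an original node of its copy of $\Sigma$ within $\eta$ steps. From there it can go to output $c'_i$ and then follow outputs 0, reaching a leaf within $\ell-\ell_i$ further steps. The second node does the same through output $c_i$. Both leaves have the label $(i,\{c_i,c'_i\},c_{>i})$. So the distance is at most
$$2(\eta+\ell-\ell_i)+(k-2\ell+\ell_i+1)\le k.$$

*Claim 2. For every stage-$i$ node $v$ above $B_c$, there is a set $A(v)$ of at most $2r+3$ letters such that, if $v$ is within distance $k$ of $B_{c'}$, then $c'_{>i}=c_{>i}$ and $c'_i\in A(v)$.*

Let $A(v)$ consist of $c_i$ and the numbers of the outputs that are less than $L^i$ steps from $v$ inside its splitter. The node $v$ lies on a subdivided edge of $\Sigma$. Applying Lemma 3 to the two ends of that edge shows that there are at most $2r+2$ such outputs.

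Take a path of length at most $k$ from $v$ to $B_{c'}$. If it has no crossing, or a crossing of type less than $i$, then $c'$ agrees with $c$ in positions $i,\dots,g$, as required. So suppose it has a crossing of type $p\ge i$, starting at a leaf $j$. The part from $v$ to $j$ uses only tower and pattern edges, and has length at most
$$k-(k-2\ell+\ell_p+1)-\ell=\ell-\ell_p-1.$$
Consider the stage-$p$ splitter between $j$ and the base of its tower. Its input is a cut node of the graph of tower and pattern edges, and is $\ell-\ell_p$ steps from $j$ in that graph. The part from $v$ to $j$ therefore avoids this input. This is possible only if $p=i$ and $v$ belongs to that splitter.

Output $j_i$ of the splitter is $\ell-\ell_{i+1}$ steps from $j$, so the path reaches it within $\ell_{i+1}-\ell_i-1<L^i$ steps. Thus $j_i\in A(v)$. The two ends of the crossing have the same label, so $c'_{>i}=c_{>i}$ and $c'_i\in\{c_i,j_i\}$. This proves Claim 2.

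Now let $S$ be $k$-independent, and take the copy of $F^*(B)$ given by Lemma 2. Every node of $S$ within distance $k$ of its terminals is one of its tower nodes. Choose letters $c^*_g,\dots,c^*_1$ in this order. Once $c^*_{>i}$ is fixed, Claim 1 shows that $S$ has at most one stage-$i$ node $v$ above the copies $B_c$ with $c_{>i}=c^*_{>i}$. If there is one, choose $c^*_i\notin A(v)$, which is possible because $T=2r+4$. Otherwise choose $c^*_i$ arbitrarily.

By Claim 2, no splitter node of $S$ is within distance $k$ of $B_{c^*}$. By (a), neither is a terminal of another copy of $B$. This proves (b). ∎

### A.2 Lower bounds

For a prime $q\ge5$, put $a=\lfloor q/2\rfloor$. The *points* are the $aq$ elements of $\{1,\dots,a\}\times\mathbb F_q$. The *lines* are the $q^2$ sets $\{(t,\,ut+v):1\le t\le a\}$ with $u,v\in\mathbb F_q$. Each line has $a$ points, each point is on $q$ lines, and two points are on at most one common line.

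**Proof of Theorem 1.** Write $\beta=\beta(k)\ge1$, and let $\gamma(k)=C\beta^2$ for a large constant $C\ge1000$. Put
$$\nu=\frac n{\beta k},\qquad w=\max\Big\{1,\Big\lfloor\frac1{1000\beta\varepsilon}\Big\rfloor\Big\}.$$
The assumptions on $n$ and $\varepsilon$ give $\nu/w\ge1000$. By Bertrand's postulate, there is a prime $q\ge5$ between $\frac12(\nu/w)^{1/3}$ and $(\nu/w)^{1/3}$.

The pattern $B$ has one class for each point $p$ and each $i\in\{1,\dots,w\}$. This class consists of a *tip* $(p,i)$ and a *flag* $(p,i,\lambda)$ for every line $\lambda$ through $p$. The flags of each line form a clique, and the tips are isolated. Then $|V(B)|=aqw(q+1)\le q^3w\le\nu$, so the graph $G$ of Lemma 1 has at most $n$ nodes.

Give weight 1 to the tips in all copies of $B$, and weight $1/n$ to all other nodes. There are $\tau\le\beta aqw$ tips, and they form a $k$-independent set by Lemma 1(a). Hence a coarsening with $\mathbf x(S)\ge(1-\varepsilon)\alpha(G^k)$ leaves at most $\varepsilon\tau+1$ tips unselected.

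Consider the copy of $B$ given by Lemma 1(b). Each of its classes contains at most one centroid. We claim that at most $q^2/2$ of its flags are centroids. If $w=1$, there are only $aq\le q^2/2$ classes. If $w>1$, each selected flag excludes the tip of its class, so the number of selected flags is at most
$$\varepsilon\tau+1\le aq/1000+1\le q^2/2.$$

Thus at least $q^2/2$ lines have no centroid among their flags. By Lemma 1, each flag of such a line is assigned to the centroid in its own class. The line then produces an edge of $H$ for each of the $\binom a2w^2$ pairs of classes over two distinct points of the line. Different lines produce different edges. Since $w\ge1/(2000\beta\varepsilon)$,
$$|E(H)|\ge\frac{q^2}2\binom a2w^2=\Omega\big(\nu^{4/3}w^{2/3}\big)=\Omega\big(\beta^{-2}(n/k)^{4/3}\varepsilon^{-2/3}\big).$$
The implied constants are absolute, so a large enough $C$ completes the proof. ∎

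**Proof of Proposition 1.** Choose a prime $q=\Theta(\sqrt n)$ with $2q^2\le n$. Take a node for each point and each line. Join each line to its points, and join any two points with the same first coordinate.

In a 1-coarsening, at most $a$ points are centroids, and they are adjacent to at most $aq\le q^2/2$ lines. All other lines must be centroids. These lines have at least $aq^2/2$ incidences $(p,\lambda)$, of which at most $aq$ satisfy $\rho(p)=\lambda$.

Each remaining incidence gives an edge $\rho(p)\lambda$ of $H$. The ordered pair $(\rho(p),\lambda)$ determines $p$, because a node other than $\lambda$ is within distance 1 of at most one point of $\lambda$. So $|E(H)|\ge(aq^2/2-aq)/2=\Omega(n^{3/2})$. ∎

### A.3 Upper bounds

**Proof of Theorem 2(a) and (b).** Let $K=\lceil(\varepsilon n)^{2/3}\rceil$ if $k\ge2$, and $K=\lceil\min\{(\varepsilon n)^{2/3},\sqrt n\}\rceil$ if $k=1$. Let $M=\lceil K/\varepsilon\rceil$.

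Form a set $J$ by making $M$ independent draws from $I$, with probabilities proportional to the weights. Then draw $v_1,\dots,v_K$ independently and uniformly from $V$. *Keep* $v_j$ if it is more than $k$ hops from $J$ and from all nodes kept earlier. Let $R$ be the set of kept nodes. Rank $R$ first, then $J$, then the rest of $I$, and then all other nodes. The set $S$ contains $R\cup J$ and every node of $I$ more than $k$ hops from $R$.

*Weight.* Fix $v_j$ and let $\mu=\mathbf x(I\cap N_k[v_j])/\mathbf x(I)$. The node $v_j$ is kept only if $J$ misses $N_k[v_j]$. So the expected fraction of $\mathbf x(I)$ that it excludes is at most $\mu(1-\mu)^M\le1/(eM)$. The total expected fraction is at most $\varepsilon/e$. By Markov's inequality, the weight guarantee fails with probability at most $1/e$.

*Edges.* Let $U_j$ be the set of nodes more than $k$ hops from $J$ and from the nodes kept among $v_1,\dots,v_j$. For a node $y$, put $Z_j(y)=|N(y)\cap U_j|$. When $k=1$, we instead put $Z_j(y)=0$ as soon as a node of $N_1[y]$ has been kept.

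The sequence $Z_j(y)$ is nonincreasing. If $v_{j+1}\in N(y)\cap U_j$, then $v_{j+1}$ is kept and $Z_{j+1}(y)=0$. For $k\ge2$ this holds because the neighbors of $y$ are within distance 2 of each other. Writing $z_j=\mathbb E\,Z_j(y)$, we get
$$z_{j+1}\le z_j-\mathbb E[Z_j(y)^2]/n\le z_j(1-z_j/n).$$
Hence $1/z_{j+1}\ge1/z_j+1/n$ whenever $z_{j+1}>0$, and so $z_K\le n/K$.

Every node outside $U_K$ is assigned to $R\cup J$. The edges of $G$ with no end in $U_K$ therefore give at most $(K+M)^2$ edges of $H$. For $k\ge2$, the other edges of $G$ number at most $\sum_yZ_K(y)$, which has expectation at most $n^2/K$. For $k=1$, this sum misses only edges with an end assigned to $R$, and these give at most $Kn$ edges of $H$. Thus
$$\mathbb E\,|E(H)|\le(K+M)^2+n^2/K,$$
with an additional term $Kn$ when $k=1$. By the choice of $K$, these bounds have the required order. They are exceeded by a factor of more than 2 with probability at most $1/2$. Since $1/e+1/2<1$, some outcome satisfies both guarantees. ∎

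**Proof of Theorem 2(c).** By part (a), we may assume $k\ge6$. Let $h=\lfloor k/6\rfloor$, and fix a shortest path for each ordered pair of nodes. By uniform sampling and a union bound, some set $P$ of $O((n/k)\log n)$ nodes meets the first $h$ nodes of every fixed path that has at least $h$ nodes.

A $k$-independent set has at most $2n/k$ nodes, since the balls of radius $\kappa$ around its nodes are disjoint, $G$ is connected, and $k\le n$. Choose $W=\Theta((n/k)\log n)$ with $W\ge\max\{|P|,2n/k\}$, and put $K=(\varepsilon W)^{2/3}$. Then $1\le K\le W$.

*Choosing the centroids.* Call a node $u$ *expensive* if $\mathbf x(I\cap N_k[u])>\varepsilon\,\mathbf x(I)/K$. By sampling in proportion to the weights and a union bound, some $J\subseteq I$ of size $O((K/\varepsilon)\log n)$ is within distance $k$ of every expensive node.

Call $u$ *crowded* if $|P\cap N_{3h}[u]|\ge W/K$. Let $R$ be a maximal $k$-independent subset of the crowded nodes that are more than $k$ hops from $J$. The balls $N_{3h}[u]$ for $u\in R$ are disjoint, so $|R|\le K$. No node of $R$ is expensive, so the nodes of $I$ within distance $k$ of $R$ weigh at most $\varepsilon\,\mathbf x(I)$.

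Extend $R\cup J$ greedily to a $k$-MIS $S$, trying the nodes of $I$ first. Then $\mathbf x(S)\ge(1-\varepsilon)\mathbf x(I)$.

*Choosing their order.* Rank $R\cup J$ first, in uniformly random order. Rank the rest of $S$ next, also in uniformly random order, and then all other nodes. Every such ranking selects exactly $S$.

Let $U$ be the set of nodes more than $k$ hops from $R\cup J$. By maximality of $R$, no node of $U$ is crowded. The edges of $G$ with no end in $U$ give at most $|R\cup J|^2=O((K/\varepsilon)^2\log^2n)$ edges of $H$.

For a node $p$, let $\Lambda(p)$ be the set of centroids $c$ that precede all other centroids within distance $\operatorname{d}(p,c)$ of $p$. Sort each of the two groups of centroids by distance from $p$, breaking ties in a fixed way. The members of $\Lambda(p)$ in either group are then left-to-right minima of a uniformly random permutation. The number of such minima is a sum of independent indicators with means $1,\frac12,\frac13,\dots$. Hence $\mathbb E\,|\Lambda(p)|^2=O(\log^2n)$.

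For every $u$, the fixed path from $u$ to $\rho(u)$ contains a node $p\in P\cup S$ with $\operatorname{d}(u,p)\le h-1$. Moreover $\rho(u)\in\Lambda(p)$, because every centroid at least as close to $p$ as $\rho(u)$ also lies in $N_k[u]$.

Let $\Pi$ be the set of pairs $(p,p')\in(P\cup S)^2$ whose entries are both within distance $h$ of a common node of $U$. This set does not depend on the random order. By the previous paragraph, the edges of $G$ with an end in $U$ give at most
$$\sum_{(p,p')\in\Pi}|\Lambda(p)|\,|\Lambda(p')|$$
edges of $H$.

To bound $|\Pi|$, fix $p$ and a node $u\in U$ within distance $h$ of it. All partners $p'$ of $p$ lie in $N_{3h}[u]$. This ball contains fewer than $W/K$ nodes of $P$ and at most one centroid. Hence $|\Pi|\le2W(W/K+1)=O(W^2/K)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,|E(H)|=O\big((K^2/\varepsilon^2+W^2/K)\log^2n\big)=O\big(W^{4/3}\varepsilon^{-2/3}\log^2n\big).$$
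Some order achieves this bound, and substituting $W$ finishes the proof. ∎

### A.4 Coarsening with slack

**Proof of Theorem 3(a).** Partition $G$ by repeating the following step, with balls measured in the graph that remains. Pick a node $v$, find the least $i$ with $|N_{i+1}[v]|\le n^{1/(s+1)}|N_i[v]|$, and remove $N_i[v]$. We have $i\le s$, since otherwise $|N_{s+1}[v]|>n$.

Each part is adjacent to at most $n^{1/(s+1)}|N_i[v]|$ later parts, so at most $n^{1+1/(s+1)}$ pairs of parts are adjacent. Assign the whole part grown from $v$ to one centroid within distance $k$ of $v$ in $G$. ∎

**Proof of Theorem 3(b).** We use two known facts.

- For every prime $q$, there is a $(q+1)$-regular bipartite graph of girth 12 with $(q^6-1)/(q-1)$ nodes on each side (Benson 1966).
- For fixed $t\ge3$ and large $b$, there is a graph with $b$ nodes, $\Omega(b^{1+1/(t-1)})$ edges, and girth greater than $t$. This follows from the deletion method of Erdős (1959). Adding bridges makes the graph connected.

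Let $q$ be a large prime. The nodes of the pattern $B$ are the edges of the first graph. The edges at a left node form a class. Split the edges at each right node into two blocks of size $(q+1)/2$. On each block, place a connected graph with girth greater than $8s+2$ and $\Omega(q^{1+1/(8s+1)})$ edges. There are twice as many blocks as classes, and the incidence graph of classes and blocks has girth at least 12.

Apply Lemma 2 to $F_s(B)$ with $b=1$. The resulting graph has $n=\Theta(q^6)$ nodes. Given a coarsening with slack $s$, work in the copy supplied by the lemma. Since $s\le\kappa$, each centroid $c$ within distance $k+s$ of its terminals lies on the leg of some terminal $f(c)$, at most $s$ steps from $f(c)$. A tie contains at most one centroid. So at least half of the blocks contain no terminal $f(c)$. Call these blocks *free*.

Let $u$ lie in a free block $Q$. A shortest path from $f(\rho(u))$ to $u$ has length at most $k+2s$, which is less than both $2k$ and $2(\kappa+s+1)$. It therefore avoids the root, crosses exactly one tie, and uses at most $2s$ block edges. Let $\phi(u)$ be the terminal at which it enters $Q$. Then $\phi(u)$ is within $2s$ steps of $u$ in $Q$, and its class meets the block of $f(\rho(u))$.

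For each $u\in Q$, fix a shortest path in $Q$ from $u$ to $\phi(u)$, and mark its first edge if it has one. Only $O(q)$ edges of $Q$ are marked. An unmarked edge $uv$ of $Q$, together with the two fixed paths, forms a non-backtracking walk of length at most $4s+1$ from $\phi(u)$ to $\phi(v)$. By the girth of $Q$, the ends of this walk are distinct and determine the walk.

In the incidence graph of classes and blocks, the sequence
$$\text{block of }f(\rho(u)),\quad\text{class of }\phi(u),\quad Q,\quad\text{class of }\phi(v),\quad\text{block of }f(\rho(v))$$
is now a non-backtracking walk of length 4. By girth again, its ends are distinct and determine it. So $\rho(u)\rho(v)$ is an edge of $H$, and this edge determines $Q$ and $\{\phi(u),\phi(v)\}$. It therefore arises from at most $4s+1$ unmarked edges of free blocks.

There are $\Omega(q^5)$ free blocks, each with $\Omega(q^{1+1/(8s+1)})$ unmarked edges. Hence
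$$|E(H)|=\Omega\big(q^{6+1/(8s+1)}\big)=\Omega\big(n^{1+1/(48s+6)}\big).\qquad∎$$
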